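# Pooling Last: The Cost of Invariance in Memorization with Convolutional Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirksen, Finke and Geuchen recently showed that two classes covered by $M$ well-separated components can be interpolated by a convolutional threshold network that is invariant under a given group of order $n$. Their network has a random layer, a trained layer with about $Mn\log n$ binary weights, and a final max pooling. We determine how far the dependence on $n$ can be reduced. For translations of images with $n$ pixels, order $M\log n$ trained bits suffice, and no invariant classifier can manage with fewer. If invariance is imposed before the trained layer, the cost is polynomial: making two components of relative radius $\varepsilon$ linearly separable takes $n^{\Theta(\varepsilon^2)}$ data-independent invariant features, however they are computed. Both lower bounds hold for every finite group with $\log n$ replaced by $\log n/\log\log n$. For the random layer followed directly by max pooling, we find the exact exponent on noisy copies of two random images. Below $n^{\varepsilon^2/(2-\varepsilon^2)}$ filters, every interpolating readout is about as large as the data set. Above it, one neuron suffices. With the pooling one layer later, logarithmically many filters are enough.

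## 1 Introduction

A neural network *interpolates* a labeled data set if it classifies every sample correctly. Size bounds that hold for arbitrary labels must grow with the number of samples (see, e.g., Rajput et al., 2021). Dirksen et al. (2024) replaced this number by a geometric quantity, the number $M$ of well-separated balls needed to cover the classes. Their network sends the input through a random layer and then spends one trained neuron on each ball.

Dirksen et al. (2026) made this construction invariant under a finite group of $n$ orthogonal transformations, such as the translations of an image with $n$ pixels. Both layers become convolutions, and global max pooling is applied at the end. The number of random filters grows only by a term of order $\log n$, but each trained neuron now has $n$ weights per random filter. In their experiments, this factor makes the invariant network larger than the fully-connected one. We therefore ask:

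> *How much larger must an instance-specific interpolator become in order to be invariant?*

The customary way to remove such a factor is to pool the feature maps before they reach the classifier (Lin et al., 2014). We show that this leaves a power of $n$, whereas pooling last allows a logarithmic cost. We contribute the following.

1. **The optimal cost of invariance.** In Section 2 we remove the factor $n$ from the bound of Dirksen et al. (2026) by a short reduction. We then prove that the remaining $\log n$ bits per component are necessary for every invariant classifier.
2. **A polynomial cost for pooling first.** The same lower bound shows that data-independent invariant features must have dimension $n^{\Omega(\varepsilon^2)}$ before one neuron can separate two components of relative radius $\varepsilon$. The features may be real-valued and discontinuous, and no margin is required. The order of the exponent is optimal.
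3. **A sharp threshold for max pooling.** In Section 3 we place the max pooling directly after the random layer and allow any readout. On a Gaussian mixture, the required size of the readout drops from nearly linear in the sample size to a single neuron at $n^{\varepsilon^2/(2-\varepsilon^2)+o(1)}$ filters.

We first state the results for translations. Appendix A treats arbitrary finite groups and proves the results of Section 2. Appendix B proves the threshold.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\mathbb B(x,r)$ is the closed Euclidean ball. The threshold activation is $\sigma(t)=1$ for $t>0$ and $\sigma(t)=0$ otherwise. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, with $g$ standard Gaussian. Total variation distance is denoted by $\mathrm{TV}$. The letters $c,C$ stand for positive absolute constants that may change between occurrences, and $\lesssim,\gtrsim$ hide such constants.

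### 1.1 Related work

**Instance-specific memorization.** Dirksen et al. (2024) showed that their algorithm can need a number of neurons linear in $M$. Liu and Yang (2026) showed that the squared Gaussian width is a necessary term in width bounds for random ReLU layers. Rajput et al. (2021) determined the number of bits needed to memorize arbitrary labels. None of these lower bounds involves a group. Our passage from one pair of components to $M$ pairs is a counting argument in the style of Bubeck and Sellke (2021).

**Invariant features.** Pooled random features were studied by Mroueh et al. (2015) and Mei et al. (2021), and max filters by Cahill et al. (2022). Farrell et al. (2022) and Häberle and Bölcskei (2026) studied how many labelings linear readouts of such representations can realize. Blum-Smith et al. (2025) estimated the distortion of invariant embeddings.

The closest lower bound is due to Khot and Naor (2006, Section 3.1). They bounded the distortion of the Hamming cube modulo a code by observing that invariant functions have no nonconstant Fourier modes of low degree. Our hard data sets transfer this idea to the phases of an image. A distortion bound does not limit linear separability, since the separating hyperplane may have an arbitrarily small margin. To handle this we use the normalization of Tyler (1987), in the way Forster (2002) did for sign-rank. Our matching upper bound adapts the Gaussian densities that Agarwal et al. (2020) used for flat tori.

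**Gaussian maxima.** The sensitivity of Gaussian maxima to noise is well known (Chatterjee, 2014), and the exponent in Section 3 also governs collisions in spherical locality-sensitive hashing (Andoni et al., 2015). We need the joint law of polynomially many dependent maxima. We obtain it from a total variation form of the normal comparison lemma (Leadbetter et al., 1983).

## 2 The cost of translation invariance

Let $\mathcal G$ be the group of circular translations of images in $\mathbb R^d=\mathbb R^{L\times H\times W}$, and put $n=|\mathcal G|=HW$. A map $\Psi$ on $\mathbb R^d$ is *invariant* if $\Psi(Qx)=\Psi(x)$ for all $Q\in\mathcal G$. Distances are measured by
$$\mathrm d(x,y)=\min_{Q\in\mathcal G}\|x-Qy\|_2 .$$
A data set $\mathcal X$ consists of disjoint finite classes $\mathcal X^+$ and $\mathcal X^-$. We begin with the definition and theorem of Dirksen et al. (2026).

**Definition 1 (invariant mutual covering).** Centers $c_i^\pm\in\mathcal X^\pm$ and radii $r_i^\pm\ge 0$, for $i\in[M^\pm]$, form an *invariant mutual covering* if the *components*
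$$\mathcal X_i^\pm=\{x\in\mathcal X^\pm:\mathrm d(x,c_i^\pm)\le r_i^\pm\}$$
cover $\mathcal X^\pm$. Let $\Delta_i^\pm$ be the $\mathrm d$-distance from $c_i^\pm$ to the nearest center of the other class. Put $\mathcal X_{i,Q}^\pm=\mathcal X^\pm\cap\mathbb B(Qc_i^\pm,r_i^\pm)$, and let $\omega$ be the maximum of $w^2(\mathcal X^\pm_{i,Q})/(\Delta_i^\pm)^3$ over the nonempty sets of this form.

The *random convolution layer* with $K$ filters and maximal bias $\lambda$ is
$$\Phi(x)_{k,Q}=\sigma(\langle x,Qg_k\rangle+\tau_k),\qquad k\in[K],\ Q\in\mathcal G,$$
where the $g_k\sim\mathcal N(0,I_d)$ and $\tau_k\sim\mathrm{Unif}[-\lambda,\lambda]$ are independent.

**Theorem 2 (Dirksen et al., 2026, Theorems 3 and 7).** *Let $\mathcal G$ be any finite group of $n$ orthogonal transformations, and let $\mathcal X\subset\mathbb B(0,R)$ have an invariant mutual covering with all $\Delta_i^\pm\ge\delta$. Suppose that $\lambda\gtrsim R$ and*
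$$r_i^\pm\le\frac{c\,\Delta_i^\pm}{\sqrt{\log(e\lambda/\Delta_i^\pm)}},\qquad K\gtrsim\lambda\delta^{-1}\log(2M^+M^-n/\eta)+\lambda\omega. \tag{1}$$
*With probability at least $1-\eta$, there are at most $M^+$ filters $u_j\in\{0,1\}^{K\times\mathcal G}$ and integers $0\le m_j\le Kn$ such that the test*
$$\max_j\max_{Q\in\mathcal G}\sigma\big(m_j-\langle\Phi(Qx),u_j\rangle\big)=1$$
*holds on $\mathcal X^+$ and fails on $\mathcal X^-$. The resulting invariant network has $O(dK+M^+nK)$ parameters.*

The factor $n$ can be removed under the same hypotheses.

**Theorem 3 (pooling last).** *After the constant in the condition on $K$ is increased, Theorem 2 holds with every $u_j$ supported on a single position. The network then has $O(dK+M^+K)$ parameters, and its trained part is described by $2M^+K$ bits.*

To isolate the role of the group, we state the lower bounds for data whose other geometric parameters are constant.

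**Definition 4 (clustered data).** A data set in $\mathbb B(0,2)$, together with an invariant mutual covering, is *$(M,s,\varepsilon)$-clustered* if $M^\pm\le M$, all $\Delta_i^\pm\ge1$, all $r_i^\pm\le\varepsilon$, and each component has at most $s$ samples besides its center. A map $\Psi:\mathbb R^d\to\mathbb R^D$ *resolves* the data if, for each $i$, a hyperplane strictly separates $\Psi(\mathcal X_i^+)$ from $\Psi(\mathcal X^-)$.

Thus $\Psi$ resolves the data when one threshold neuron per component can be placed on top of it, as in the constructions above. An interpolating classifier is itself a resolving map with $D=1$.

Our main lower bound relates the number $B$ of trained bits used to compute an invariant representation to its dimension $D$.

**Theorem 5 (cost of invariance).** *Let $L=1$, $0<\varepsilon\le1/4$, $M\le n$ and $s\ge D^2\log n$. Let $\mathcal F$ be a set of at most $2^B$ translation-invariant maps $\mathbb R^{H\times W}\to\mathbb R^D$, which may be random but is independent of the data. Suppose that each $(M,s,\varepsilon)$-clustered data set is resolved by some member of $\mathcal F$ with probability at least $1/2$. Then*
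$$\frac BM+2\log_2D\ \ge\ c\,\varepsilon^2\log_2n-C. \tag{2}$$

Fix a sufficiently small $\varepsilon$ and let $n$ be large. We consider the two extreme cases of (2).

*Arbitrary invariant classifiers.* Take $D=1$ and $\log n\le s\le n$. Then (2) gives $B\gtrsim\varepsilon^2M\log n$. For clustered data we have $\omega\le2\varepsilon^2\log(s+1)$, so Theorem 3 achieves $B\lesssim M\log n$. The optimal number of trained bits is therefore $\Theta(M\log n)$.

This cost is caused by invariance. The hard data lie within Euclidean distance $\varepsilon$ of their centers, so Theorem 2 for the trivial group interpolates them with $O(M\log(2Ms))$ trained bits. For $M=1$ and $s=\lceil\log n\rceil$, that is only $O(\log\log n)$. Data augmentation does not avoid the cost either: if $F$ is correct on all translates of the data, then $x\mapsto\max_QF(Qx)$ is an invariant interpolator.

*Pooling first.* Take $B=0$, $M=1$ and $s=n$. Either $D^2\log n>n$ or (2) applies, and in both cases
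$$D\gtrsim n^{c\varepsilon^2}.$$
This covers untrained networks of any depth with any global pooling, scattering coefficients, and invariant polynomials. On the same data, Theorem 3 uses $O(\log n)$ random filters and $O(\log n)$ trained weights. The exponent has the right order.

**Theorem 6 (pooling first).** *Let $\varepsilon\le1/4$ and $D\gtrsim n^{4\varepsilon^2}\log(2N/\eta)$. There is a random invariant map $\Psi:\mathbb R^d\to\mathbb R^D$, independent of the data, that resolves any given $(M,s,\varepsilon)$-clustered data set of $N$ samples with probability at least $1-\eta$.*

**Proof sketch for Theorem 5.** We use images made of $O(\log n)$ waves of equal amplitude, whose frequencies satisfy no short integer relation. A component is obtained by slightly perturbing the phases of a random center. Every nonconstant invariant function of the phases oscillates rapidly, so its average over a component is within $n^{-c\varepsilon^2}$ of its global average, in root mean square.

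Next we apply a projective change of coordinates that makes the features isotropic unit vectors and preserves separability. A separating hyperplane then forces the first or second moments of some component to deviate from the global ones by order $1/D$. This has probability $O(D^2n^{-c\varepsilon^2})$. Taking $M$ independent pairs of components and a union bound over $\mathcal F$ gives (2). ∎

## 3 A sharp threshold for max pooling

Theorem 5 allows arbitrary features but restricts the readout. We now allow any readout and use the features obtained by pooling the random convolution layer directly:
$$\Psi(x)_k=\max_{Q\in\mathcal G}\Phi(x)_{k,Q},\qquad k\in[K].$$

No special construction of the data is needed. Let $L=1$. Draw templates $t^+,t^-$ and noise images $z_i^\pm$ independently from $\mathcal N(0,I_n/n)$, and let the classes consist of
$$x_i^\pm=Q_i^\pm\big(\sqrt{1-\varepsilon^2}\;t^\pm+\varepsilon z_i^\pm\big),\qquad i\in[N],$$
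where the translations $Q_i^\pm$ are arbitrary. Let $P^\pm$ be the law of $\Psi(x_1^\pm)$, conditional on the templates and the layer.

**Theorem 7 (sharp threshold).** *Fix $0<\varepsilon\le1/2$ and put*
$$\theta=\frac{\varepsilon^2}{2-\varepsilon^2}.$$
*Let $n\to\infty$ and $N\to\infty$ with $\log N=n^{o(1)}$.*

*(a) If $K=o(n^\theta)$, then $\mathbb E\,\mathrm{TV}(P^+,P^-)\to0$ for any choice of $\lambda$. Moreover, let $\mathcal R$ be a class of readouts $\{0,1\}^K\to\{\pm1\}$ with VC dimension at most $cN$, which may depend on the templates and the layer. With probability tending to one, no $h\circ\Psi$ with $h\in\mathcal R$ interpolates the data.*

*(b) If $K\ge n^{\theta'}$ for a fixed $\theta'>\theta$, and $\lambda=2\sqrt{\log n}$, then with probability tending to one a single threshold neuron applied to $\Psi$ interpolates the data.*

A threshold network with $m$ weights has VC dimension $O(m\log m)$ (Baum and Haussler, 1989). Below the threshold, a readout of any depth therefore needs $\Omega(N/\log N)$ weights, and the advantage of the instance-specific bound is lost. Yet the data are $(1,N,2\varepsilon)$-clustered with probability tending to one. For small $\varepsilon$, Theorem 3 interpolates them with $O(\log(nN))$ random filters and one trained filter.

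## 4 Conclusion

For translations, the trained layer of Dirksen et al. (2026) can be reduced from order $Mn\log n$ to order $M\log n$ bits, and no further. Their decision to pool last is essential. Pooling first raises the number of random features from logarithmic to polynomial in $n$, both for arbitrary invariant features with one neuron per component and for their own random layer with an arbitrary readout of sublinear capacity.

We have not determined the best constant in the exponent of Theorem 5. We also do not know whether the factor $\log\log n$ lost for general groups in Appendix A is necessary, or what happens when arbitrary invariant features are combined with deep readouts.

## Appendix A. General finite groups

Definitions 1 and 4 apply to any finite $\mathcal G\le O(d)$. We prove Theorems 3 and 6 in this generality, with $n=|\mathcal G|$.

For the lower bound, let $a(\mathcal G)$ be the largest order of an abelian quotient of a subgroup of $\mathcal G$. For abelian groups, $a(\mathcal G)=n$. Every group of order $n\ge3$ has a nilpotent subgroup of class at most two and order at least $n^{c/\log\log n}$ (Sabatini, 2022). Its commutator subgroup and its abelianization are both abelian, so $\log a(\mathcal G)\gtrsim\log n/\log\log n$.

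**Theorem 8 (lower bound for finite groups).** *Let $\mathcal G$ act on $\mathbb R^{2\times\mathcal G}$ by left translation, and put $a=a(\mathcal G)$. For $0<\varepsilon\le1/4$, $M\le a$ and $s\ge1$, there is a random $(M,s,\varepsilon)$-clustered data set $\mathcal X$ such that every invariant map $\Psi$ into $\mathbb R^D$ satisfies*
$$\mathbb P(\Psi\text{ resolves }\mathcal X)\le2\Big(CD^2a^{-c\varepsilon^2}+4e^{-cs/D^2}\Big)^M .$$
*For $\mathcal G=\mathbb Z_H\times\mathbb Z_W$, one channel suffices.*

By increasing $C$, we may assume in the proof that $a$ exceeds any given absolute constant.

### A.1 The hard data

We first choose frequencies without short relations.

**Lemma 9.** *There is a subgroup $\mathcal H\le\mathcal G$ with an abelian quotient $A$, of exponent $q$, such that $\ell:=\log|A|\ge\frac12\log a$ and the following holds. For $J=\lceil48\ell\rceil$, there are distinct characters $\chi_1,\dots,\chi_J$ of $A$ such that every nonzero $m\in\mathbb Z^J$ with $\|m\|_\infty\le q/2$ and $\prod_j\chi_j^{m_j}=1$ satisfies*
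$$\|m\|_2^2>\gamma\ell,$$
*where $\gamma\in(0,1)$ is an absolute constant. For $\mathcal G=\mathbb Z_H\times\mathbb Z_W$, we can also ensure that $\chi_i\ne\overline{\chi_j}$ for all $i,j$.*

**Proof.** Start with an abelian quotient $A$ of order $a$ of some subgroup, written additively. We arrange that
$$\log|bA|\ge\frac{\log|A|}{4b^{3/2}}\qquad\text{for all integers }1\le b<q. \tag{3}$$
If some $b$ violates (3), then $b\ge2$, and we replace $A$ by $A/bA$. The new exponent is at most $b$, and $\log|A|$ loses at most the fraction $b^{-3/2}/4$. Successive values of $b$ decrease strictly, so the process stops. Since $\sum_{b\ge2}b^{-3/2}\le2$, the final group has $\ell\ge\frac12\log a$.

Choose the characters independently and uniformly. If the entries of $m$ have greatest common divisor $b$, then $b<q$, and $\prod_j\chi_j^{m_j}$ is uniform on a group of order $|bA|$. By (3), it is trivial with probability at most $\exp(-\ell/(4b^{3/2}))$.

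For $0<t\le J/2$ and $y=t/J$, the number of integer vectors of squared norm at most $t$ is at most
$$y^{-t}\Big(\sum_{i\in\mathbb Z}y^{i^2}\Big)^J\le y^{-t}(1+4y)^J\le(e^4J/t)^t .$$
Apply this to $m/b$ with $t=\gamma\ell/b^2$. The number of vectors $m$ with greatest common divisor $b$ and $\|m\|_2^2\le\gamma\ell$ is at most
$$\exp\Big(\frac{\gamma\ell}{b^2}\log\frac{49e^4b^2}{\gamma}\Big)\le\exp\Big(\frac{\ell}{8b^{3/2}}\Big),$$
for all $b\ge1$, provided $\gamma$ is small enough. Only $b\le\sqrt\ell$ can occur. Hence a short relation exists with probability at most $\sqrt\ell\exp(-\ell^{1/4}/8)$.

Two of the characters are equal or conjugate with probability at most $J^2e^{-\ell}$. For $\mathcal G=\mathbb Z_H\times\mathbb Z_W$, the group $A$ has at most four real characters, so some $\chi_j$ is real with probability at most $4Je^{-\ell}$. For large $\ell$, these three probabilities sum to less than one. ∎

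Identify $\mathbb R^{2\times\mathcal G}$ with $\mathbb C^{\mathcal G}$. Regard each $\chi_j$ as a function on $\mathcal H$, extended by zero to $\mathcal G$. Let $U$ be the group of $J$-tuples of $q$-th roots of unity, and define
$$x(z)=\frac1{\sqrt{J|\mathcal H|}}\sum_{j=1}^Jz_j\chi_j,\qquad z\in U.$$
Orthogonality of characters gives
$$\langle x(z),x(z')\rangle=\frac1J\sum_j\operatorname{Re}(z_j\overline{z_j'}). \tag{4}$$
An element $Q\in\mathcal H$ multiplies each $z_j$ by $\overline{\chi_j(Q)}$. If $Q\notin\mathcal H$, then $Qx(z)$ and $x(z')$ have disjoint supports.

For $\mathcal G=\mathbb Z_H\times\mathbb Z_W$, we use $\sqrt2\operatorname{Re}x(z)$ instead. Because $\chi_i\neq\overline{\chi_j}$, these single-channel images have the same inner products and the same group action.

**Lemma 10.** *There is a random $\zeta\in U$ with $\|x(z\zeta)-x(z)\|_2\le\varepsilon$ for all $z$, such that the following holds. Let $f$ be a vector-valued function on $U$ that is invariant under the above action of $\mathcal H$, and put $Tf(z)=\mathbb E_\zeta f(z\zeta)$. Then, for uniform $z$,*
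$$\mathbb E\|Tf(z)-\mathbb Ef\|_2^2\le\Lambda^2\,\mathbb E\|f\|_2^2,\qquad\Lambda:=3e^{-\gamma\varepsilon^2\ell/10}.$$

**Proof.** Let $\beta=\varepsilon^2/80$. Put $\xi_j=e^{2\pi iS_j/q}$, where the $S_j$ are independent rate-one continuous-time simple random walks on $\mathbb Z$, evaluated at time $\beta q^2$. For $|b|\le q/2$ we have
$$\mathbb E\,\xi_j^{\,b}=e^{-\beta q^2(1-\cos(2\pi b/q))},\qquad 8b^2\le q^2\big(1-\cos(2\pi b/q)\big)\le2\pi^2b^2 .$$
The variables $|\xi_j-1|^2$ lie in $[0,4]$ and have mean at most $4\pi^2\beta\le\varepsilon^2/2$. By Chernoff's inequality, their average exceeds $\varepsilon^2$ with probability at most $e^{-J\varepsilon^2/24}\le e^{-2\varepsilon^2\ell}$. Let $\zeta$ have the law of $\xi$ conditioned on this average being at most $\varepsilon^2$. The distance bound follows from (4).

Expand $f$ in the characters $z^m=\prod_jz_j^{m_j}$, where $-q/2<m_j\le q/2$. By invariance, the coefficient of $z^m$ vanishes unless $\prod_j\chi_j^{m_j}=1$. The operator $T$ multiplies this coefficient by $\mathbb E\zeta^m$. For every remaining $m\ne0$, Lemma 9 gives
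$$|\mathbb E\zeta^m|\le e^{-8\beta\|m\|_2^2}+2e^{-2\varepsilon^2\ell}\le\Lambda .$$
Parseval's identity completes the proof. ∎

A *random cluster* consists of a center $x(z)$, with $z$ uniform in $U$, and the samples $x(z\zeta_1),\dots,x(z\zeta_s)$, where the $\zeta_i$ are independent copies of $\zeta$.

### A.2 Proof of the lower bound

The next lemma turns the averaging property of Lemma 10 into a statement about hyperplanes.

**Lemma 11.** *Let $\Psi$ be an invariant map into $\mathbb R^D$ and let $p=D+1$. The images of two independent random clusters under $\Psi$ are strictly linearly separable with probability at most*
$$32p^2\Lambda^2+4e^{-s/(128p^2)} .$$

**Proof.** Put $v(z)=(\Psi(x(z)),1)\in\mathbb R^p$. Separability means that some linear functional is positive on the $s$ vectors $v(z^+\zeta_i^+)$ and negative on the $s$ vectors $v(z^-\zeta_i^-)$. Add an independent $\mathcal N(0,t^2I_p)$ vector to each of them. Strict separation survives small perturbations, so by Fatou's lemma it suffices to prove the bound for the perturbed vectors, for every $t>0$.

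*Normalization.* Let $Z=v(z)+tg$, with $z$ uniform and $g$ standard Gaussian. The function $E(S)=\mathbb E\log\|SZ\|_2$ is finite and continuous on the matrices of determinant one. If $e$ is a top right singular vector of $S$, then
$$E(S)\ge\log\|S\|+\mathbb E\log|\langle e,Z\rangle|\ge\log\|S\|-1/t,$$
because $\langle e,Z\rangle$ has density at most $1/(t\sqrt{2\pi})$. Hence $E$ has a minimizer $S$.

Put $\psi=SZ/\|SZ\|_2$. Differentiating $E(e^{uY}S)$ at $u=0$ gives $\mathbb E\langle\psi,Y\psi\rangle=0$ for every symmetric $Y$ of trace zero. Therefore
$$\mathbb E\,\psi\psi^\top=I_p/p .$$

*Separation forces a deviation.* Let $\phi=(\psi,\psi\psi^\top)$, with the Frobenius norm on the second entry, so that $\|\phi\|_2=\sqrt2$. Apply the same transformation to the $2s$ perturbed vectors, and let $\widehat\phi^\pm$ be the average of $\phi$ over each cluster.

If the perturbed vectors are separated, there is a unit vector $y$ with $0<\pm\langle y,\psi\rangle\le1$ on the respective clusters. There we have $\pm\langle y,\psi\rangle\ge\langle y,\psi\rangle^2$. With $y^\pm=(\pm y,-yy^\top)$, this gives
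$$\langle y^\pm,\widehat\phi^\pm\rangle\ge0,\qquad\text{whereas}\qquad\langle y^+,\mathbb E\phi\rangle+\langle y^-,\mathbb E\phi\rangle=-\frac2p .$$
Since $\|y^\pm\|_2=\sqrt2$, for at least one sign
$$\|\widehat\phi^\pm-\mathbb E\phi\|_2\ge\frac1{\sqrt2\,p}. \tag{5}$$

*The deviation is unlikely.* The function $f(z)=\mathbb E[\phi\mid z]$ is invariant and has norm at most $\sqrt2$. Put $u=1/(2\sqrt2\,p)$. Lemma 10 and Markov's inequality give
$$\mathbb P\big(\|Tf(z^\pm)-\mathbb E\phi\|_2\ge u\big)\le16p^2\Lambda^2 .$$
Given $z^\pm$, the difference $\widehat\phi^\pm-Tf(z^\pm)$ is an average of $s$ independent centered vectors of norm at most $b=2\sqrt2$. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), its norm reaches $u$ with probability at most $2e^{-su^2/(2b^2)}=2e^{-s/(128p^2)}$. Event (5) requires one of these two deviations. Summing over both signs proves the lemma. ∎

**Proof of Theorem 8.** Draw $M$ positive and $M$ negative random clusters independently. For two centers $x(z),x(z')$ and $Q\in\mathcal H$, identity (4) writes $\langle x(z),Qx(z')\rangle$ as an average of $J$ independent centered variables in $[-1,1]$. It exceeds $1/2$ with probability at most $e^{-J/8}$, and it depends on $Q$ only through its image in $A$. For $Q\notin\mathcal H$, it is zero.

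Since $M\le a\le e^{2\ell}$, the probability that some two centers have $\mathrm d$-distance less than one is at most
$$2M^2e^{\ell}e^{-J/8}\le2e^{-\ell}\le\tfrac12 .$$
Condition on the complementary event. The clusters are then the components of an $(M,s,\varepsilon)$-clustered data set.

If $\Psi$ resolves this data set, it separates the $i$-th positive cluster from the $i$-th negative cluster for every $i$. Before conditioning, these $M$ events are independent, and Lemma 11 bounds each of them. Conditioning at most doubles their joint probability. Finally, $p\le2D$ and $\Lambda^2\le9a^{-\gamma\varepsilon^2/10}$. ∎

**Proof of Theorem 5.** We may assume $n\ge2$. Here $a=n$, and $s\ge D^2\log n$ gives $e^{-cs/D^2}\le n^{-c\varepsilon^2}$. Average the hypothesis over the data of Theorem 8 and take a union bound over $\mathcal F$. This yields
$$\tfrac12\le2^{B+1}\big(CD^2n^{-c\varepsilon^2}\big)^M,$$
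and taking logarithms gives (2). ∎

### A.3 Proofs of the upper bounds

**Proof of Theorem 3.** We align the positive class with its centers and augment the negative class:
$$\mathcal Y^+=\mathcal G\mathcal X^+\cap\bigcup_i\mathbb B(c_i^+,r_i^+),\qquad\mathcal Y^-=\mathcal G\mathcal X^- .$$
These sets are disjoint by the radius condition. The balls $\mathbb B(c_i^+,r_i^+)$ and $\mathbb B(Qc_j^-,r_j^-)$, for $Q\in\mathcal G$, form a mutual covering of them for the trivial group, with $M^+$ and at most $nM^-$ centers. The Euclidean distance from a center to the opposite centers is at least the corresponding $\Delta_i^\pm$. The radius bound in (1) increases with this distance, so it still holds.

Each new component is an orthogonal image of a set $\bigcup_QQ^\top\mathcal X^\pm_{i,Q}\subset\mathbb B(c_i^\pm,r_i^\pm)$. For each nonempty set in this union, the supremum of $\langle g,y-c_i^\pm\rangle$ over its points $y$ is $r_i^\pm$-Lipschitz in $g$ and has mean $w(\mathcal X^\pm_{i,Q})$. By Gaussian concentration, the union has width at most
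$$\max_Qw(\mathcal X_{i,Q}^\pm)+r_i^\pm\sqrt{2\log n}.$$
The new value of $\omega$ is therefore at most $2\omega+4\delta^{-1}\log n$. After increasing the constant in (1), we can apply Theorem 2 to $\mathcal Y^\pm$ and the trivial group.

Write $\Phi_0(y)=(\sigma(\langle y,g_k\rangle+\tau_k))_{k\in[K]}$. With probability at least $1-\eta$, we obtain at most $M^+$ pairs $v_j\in\{0,1\}^K$ and $m_j\in\{0,\dots,K\}$ such that
$$F_0(y)=\max_j\sigma\big(m_j-\langle\Phi_0(y),v_j\rangle\big)$$
equals one on $\mathcal Y^+$ and zero on $\mathcal Y^-$. Then $\max_QF_0(Qx)$ equals one on $\mathcal X^+$ and zero on $\mathcal X^-$. This is the test of Theorem 2, with $u_j$ equal to $v_j$ at the identity and zero elsewhere. Each pair $(v_j,m_j)$ takes at most $2K$ bits. ∎

**Proof of Theorem 6.** Let $\beta=2\log(2n)$, and let $\varphi_x$ be the unit vector in $L^2(\mathbb R^d)$ proportional to $y\mapsto e^{-2\beta\|y-x\|_2^2}$. Then $\langle\varphi_x,\varphi_{x'}\rangle=e^{-\beta\|x-x'\|_2^2}$. The unit vector
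$$h_x=\Big(\frac1n\sum_{Q\in\mathcal G}\varphi_{Qx}^2\Big)^{1/2}$$
depends only on the orbit of $x$. For each $Q_0\in\mathcal G$, the Cauchy–Schwarz inequality and subadditivity of the square root give, pointwise,
$$\frac1n\sum_Q\varphi_{Qx}\varphi_{QQ_0x'}\le h_xh_{x'}\le\frac1n\sum_{Q,Q'}\varphi_{Qx}\varphi_{Q'x'} .$$
Integrating and optimizing over $Q_0$, we find
$$e^{-\beta\,\mathrm d(x,x')^2}\le\langle h_x,h_{x'}\rangle\le n\,e^{-\beta\,\mathrm d(x,x')^2}.$$

Put $\mu=e^{-\beta\varepsilon^2}=(2n)^{-2\varepsilon^2}$. For $x\in\mathcal X_i^+$, we have $\langle h_{c_i^+},h_x\rangle\ge\mu$. For $x\in\mathcal X^-$, this inner product is at most $ne^{-\beta(1-\varepsilon)^2}\le\mu/2$, because $1-2\varepsilon\ge1/2$.

Let the coordinates of $\Psi$ be independent centered Gaussian processes, indexed by the orbits, with covariance $\langle h_x,h_{x'}\rangle$. By Bernstein's inequality, $\langle\Psi(x),\Psi(x')\rangle/D$ differs from this covariance by more than $\mu/5$ with probability at most $2e^{-cD\mu^2}$. Take a union bound over all pairs of samples. With probability at least $1-\eta$, the hyperplane $\langle\Psi(c_i^+),\cdot\,\rangle=3\mu D/4$ then separates $\Psi(\mathcal X_i^+)$ from $\Psi(\mathcal X^-)$ for every $i$. ∎

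## Appendix B. The threshold for max pooling

The following proof works for any group of order $n$ acting on $\mathbb R^{\mathcal G}$ by translation. By invariance, we may assume that all $Q_i^\pm$ are the identity. Put $\rho=1-\varepsilon^2$, so that $1+\theta=2/(1+\rho)$ and $\theta\le1/7$. In this appendix, asymptotic estimates may depend on $\varepsilon$.

We use the following fact twice. If $y_1,\dots,y_m\sim\mathcal N(0,I_n/n)$ are independent and $\log m\le n^{o(1)}$, then with probability tending to one
$$\max_{i,j,Q,Q'}\big|\langle Qy_i,Q'y_j\rangle-\mathbf 1[i=j,\ Q=Q']\big|\le n^{-1/2+o(1)} . \tag{6}$$
This follows from the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) and a union bound, since every translation other than the identity is an orthogonal matrix of trace zero.

### B.1 Maxima of nearly independent Gaussians

Let $Z,Z'$ be standard Gaussians with correlation $\rho$, and define
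$$p(u)=\mathbb P(Z\le u)^n,\qquad V(u)=\mathbb P(Z\le u,\,Z'\le u)^n-p(u)^2 .$$
If all positions were independent, $p(u)$ would be the probability that a pooled feature with threshold $u$ vanishes. Likewise, $V(u)$ would be its covariance on two samples of one class.

**Lemma 12.** *For large $n$ and all $u\in\mathbb R$,*
$$V(u)\le C_\varepsilon\,n^{-\theta}\,p(u)\big(1-p(u)\big).$$
*On $I=[\sqrt{2\log n},\sqrt{2\log n}+1]$, we have $V(u)\ge n^{-\theta-o(1)}$ uniformly.*

**Proof.** Put $\alpha=\mathbb P(Z>u)$, $\alpha_2=\mathbb P(Z>u,Z'>u)$ and $\beta_2=\mathbb P(Z\le u,Z'\le u)$. Since $\beta_2-(1-\alpha)^2=\alpha_2-\alpha^2\ge0$, the mean value theorem gives
$$n(\alpha_2-\alpha^2)(1-\alpha)^{2n-2}\le V(u)\le n\alpha_2\beta_2^{\,n-1}.$$
Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) gives $\mathbb P(Z\in E,Z'\in E)\le\mathbb P(Z\in E)^{1+\theta}$ for measurable $E$. Hence $\alpha_2\le\alpha^{1+\theta}$ and $\beta_2\le(1-\alpha)^{1+\theta}$. With $y=n\alpha$ and $n$ large,
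$$\frac{V(u)}{p(u)(1-p(u))}\le\frac{n\alpha^{1+\theta}(1-\alpha)^{\theta n-1-\theta}}{1-e^{-y}}\le n^{-\theta}\,\frac{y^{1+\theta}e^{-\theta y/2}}{1-e^{-y}} .$$
The last fraction is bounded on $(0,\infty)$.

For $u\in I$, we have $\alpha\le1/n$. Integrating the joint density over $[u,u+1]^2$ gives $\alpha_2\ge e^{-u^2/(1+\rho)-O(u)}=n^{-1-\theta-o(1)}$. Substituting into the lower bound for $V(u)$ proves the second claim. ∎

The next lemma is the normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1), extended from one orthant to unions of orthants by the same argument.

**Lemma 13.** *Let $Y^0,Y^1$ be centered Gaussian vectors with unit variances and correlations $r^0_{ij},r^1_{ij}$, where $Y^0$ is nondegenerate. Suppose that $r_{ij}:=\max(|r^0_{ij}|,|r^1_{ij}|)<1$ for $i\ne j$. For any thresholds $b_i$, the laws of $(\mathbf 1[Y_i^0>b_i])_i$ and $(\mathbf 1[Y_i^1>b_i])_i$ have total variation distance at most*
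$$\sum_{i<j}\frac{|r^1_{ij}-r^0_{ij}|}{\sqrt{1-r_{ij}^2}}\exp\Big(-\frac{b_i^2+b_j^2}{2(1+r_{ij})}\Big).$$

**Proof.** Interpolate linearly between the two covariance matrices. For $t<1$, the density $f_t$ satisfies $\partial_tf_t=\sum_{i<j}(r^1_{ij}-r^0_{ij})\,\partial_i\partial_jf_t$.

Let $E$ be a union of orthants with vertex $b$. Once the coordinates other than $i,j$ are fixed, its section is a union of quadrants. The integral of $\partial_i\partial_jf_t$ over a quadrant is plus or minus the value of $f_t$ at the vertex, and each sign occurs for two quadrants. Thus $|\int_E\partial_i\partial_jf_t|$ is at most twice the joint density of coordinates $i,j$ at $(b_i,b_j)$. This density is at most
$$\frac1{2\pi\sqrt{1-r_{ij}^2}}\exp\Big(-\frac{b_i^2+b_j^2}{2(1+r_{ij})}\Big).$$
Now integrate over $t$. The probability of $E$ is continuous at $t=1$, since its boundary has probability zero. ∎

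Define $u_0$ by $n\,\mathbb P(Z>u_0)=\log n$. Then $u_0^2=(2-o(1))\log n$ and $p(u_0)\le1/n$. Also, $I\subset[u_0,\infty)$ for large $n$.

**Lemma 14.** *Let $r\in\{0,\rho\}$, and let $(Y_Q,Y'_Q)_{Q\in\mathcal G}$ be a centered Gaussian vector. Suppose that its covariance is entrywise within $\kappa=n^{-1/2+o(1)}$ of that of $n$ independent standard pairs with correlation $r$. Then, uniformly for $u\ge u_0$ and up to errors $n^{-1/2+o(1)}$,*
$$\mathbb P(\text{all }Y_Q\le u)=p(u),\qquad\mathbb P(\text{all }Y_Q,Y'_Q\le u)=p(u)^2+\mathbf 1[r=\rho]\,V(u).$$

**Proof.** The identities are exact for independent standard pairs. Rescaling the coordinates to unit variance changes some indicator with probability at most $Cn\kappa u\,e^{-(1-\kappa)^2u^2/2}\le n^{-1/2+o(1)}$. Now apply Lemma 13. Each of the $n$ matched pairs contributes at most $\kappa n^{-1+o(1)}$. Each of the $O(n^2)$ other pairs contributes at most $\kappa n^{-2+o(1)}$. ∎

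### B.2 Proof of Theorem 7

**Part (a).** Condition on the layer, and assume that the vectors $g_k/\sqrt n$ satisfy (6). Rescale each filter to norm $\sqrt n$, rescaling its bias along with it, and let $u_k$ be the negative of the new bias. Fix one class. Its $k$-th pooled feature vanishes precisely when
$$\sqrt\rho\,a_{k,Q}+\varepsilon\,\xi_{k,Q}\le u_k\quad\text{for all }Q,$$
where $a_{k,Q}=\langle t^\pm,Qg_k\rangle$ and $\xi_{k,Q}=\langle z_1^\pm,Qg_k\rangle$. The vectors $a$ and $\xi$ are independent and Gaussian, with unit variances and correlations at most $\kappa=n^{-1/2+o(1)}$ in absolute value. We compare $P^\pm$ with a law that does not depend on the class.

*Step 1: remove low thresholds.* Replace each $u_k<u_0$ by $u_0$. A feature changes only if its new value is zero. By Lemma 14, this has probability at most $n^{-1/2+o(1)}$. The expected change of $P^\pm$ in total variation is therefore at most $Kn^{-1/2+o(1)}$.

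*Step 2: make the noise independent.* Given $a$, replace $\xi$ by a standard Gaussian vector. Apply Lemma 13 with thresholds $b_{k,Q}=(u_k-\sqrt\rho\,a_{k,Q})/\varepsilon$. The change in total variation is at most $\kappa\Sigma^2$, where
$$\Sigma=\sum_{k,Q}\exp\Big(-\frac{b_{k,Q}^2}{2(1+\kappa)}\Big).$$
The change is also at most one, hence at most $\sqrt\kappa\,\Sigma$. For $v>0$, a Gaussian integral gives
$$\mathbb E\,e^{-(u-\sqrt\rho Z)^2/(2v)}\le e^{-u^2/(2(v+\rho))}.$$
Take $v=\varepsilon^2(1+\kappa)$, so that $v+\rho\le1+\kappa$. Since $u_k\ge u_0$, each term of $\Sigma$ has mean at most $n^{-1+o(1)}$. The expected change is thus at most $Kn^{-1/4+o(1)}$.

*Step 3: remove the template.* Given $a$, the features are now independent. The $k$-th vanishes with probability
$$p_k=\prod_Q\mathbb P\big(Z\le b_{k,Q}\mid a\big).$$
Both $\mathbb Ep_k$ and $\mathbb Ep_k^2$ are probabilities covered by Lemma 14, using one and two copies of the independent noise, respectively. Therefore
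$$\mathbb E\big(p_k-p(u_k)\big)^2\le V(u_k)+n^{-1/2+o(1)} .$$
Let $\widetilde p_k$ be the point of $[n^{-1/4},1-n^{-1/4}]$ nearest to $p(u_k)$. Then $|\widetilde p_k-p(u_k)|\le n^{-1/4}$, and $\widetilde p_k(1-\widetilde p_k)$ is at least both $p(u_k)(1-p(u_k))$ and $n^{-1/4}/2$. By Lemma 12,
$$\mathbb E\,\frac{(p_k-\widetilde p_k)^2}{\widetilde p_k(1-\widetilde p_k)}\le2C_\varepsilon n^{-\theta}+n^{-1/4+o(1)} .$$
The fraction bounds the Kullback–Leibler divergence between the corresponding Bernoulli laws.

Let $\widetilde P$ be the product law whose $k$-th coordinate vanishes with probability $\widetilde p_k$. Pinsker's inequality and the three steps give
$$\mathbb E\,\mathrm{TV}(P^\pm,\widetilde P)\le Kn^{-1/4+o(1)}+\Big(C_\varepsilon Kn^{-\theta}+Kn^{-1/4+o(1)}\Big)^{1/2}.$$
This tends to zero because $K=o(n^\theta)$ and $\theta<1/4$. Since $\widetilde P$ is the same for both classes, the first claim follows.

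For the second claim, condition on the templates and the layer, and suppose that $\mathrm{TV}(P^+,P^-)<1/2$. Every readout then has error greater than $1/4$ on at least one class. For a family of VC dimension at most $cN$, a sample of $N$ independent points meets every member of measure greater than $1/4$ with probability $1-O(e^{-cN})$ (Blumer et al., 1989). Applying this to the error sets in each class shows that every $h\in\mathcal R$ misclassifies a sample.

**Part (b).** This time we condition on the data and assume that the templates and noise images satisfy (6). The pairs $(g_k,\tau_k)$ remain independent. Put $u_k=-\tau_k$ and
$$p_k^\pm=\prod_Q\mathbb P_Z\big(\sqrt\rho\,\langle t^\pm,Qg_k\rangle+\varepsilon Z\le u_k\big).$$
Define
$$S_k(x)=\mathbf 1[u_k\in I]\,(p_k^+-p_k^-)\Big(1-\Psi(x)_k-\frac{p_k^++p_k^-}2\Big).$$
Then $|S_k(x)|\le1$, and $\sum_kS_k(x)$ is an affine function of $\Psi(x)$.

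Fix a positive sample $x$ and a value $u_k=u\in I$. Write each factor $p_k^\pm$ as a probability over fresh independent noise. By (6) and Lemma 14, up to errors $n^{-1/2+o(1)}$,
$$\mathbb E\big[p_k^+(1-\Psi(x)_k)\big]=\mathbb E\big[(p_k^\pm)^2\big]=p(u)^2+V(u),$$
$$\mathbb E\big[p_k^-(1-\Psi(x)_k)\big]=\mathbb E\big[p_k^+p_k^-\big]=p(u)^2 .$$
Up to errors of the same order, $S_k(x)$ therefore has conditional mean $V(u)$ and conditional second moment at most $2V(u)$.

Let $v=\mathbb E\big[\mathbf 1[u_k\in I]\,V(u_k)\big]$. For large $n$ we have $I\subset[-\lambda,\lambda]$, so Lemma 12 gives $v\ge n^{-\theta-o(1)}$. This dominates the errors, and hence
$$\mathbb ES_k(x)\ge v/2,\qquad\mathbb ES_k(x)^2\le3v .$$
By Bernstein's inequality, $\mathbb P(\sum_kS_k(x)\le0)\le e^{-cKv}$. The same argument applies to negative samples with the signs reversed. The sign of $\sum_kS_k$ therefore interpolates the data except with probability $2Ne^{-cKv}$. This tends to zero because $Kv\ge n^{\theta'-\theta-o(1)}$. ∎
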